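# Neither Liberty nor Depth: Factorized Variational Posteriors Fail at Every Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether depth makes mean-field variational inference accurate in function space, and show that it does not. Deep mean-field families are expressive, but the evidence lower bound (ELBO) need not select their good members.

Our main result allows an arbitrary architecture between a dense Gaussian first layer and a class-symmetric readout. On $N$ well-spread inputs with labels drawn from a many-class argmax model with noise $\varepsilon$, the exact posterior fits at least $(1-\varepsilon)N$ labels on average. The factorized ELBO optimum fits only polylogarithmically many. This holds even with full-covariance or non-Gaussian factors within layers.

We also prove, with no architectural assumptions, that factorized inference is accurate at all noise levels only if a single factor essentially determines the prediction. Finally, in a range of deep tanh networks, mean-field inference needs a sample size of order width × depth for a task that exact inference learns from a constant number of examples.

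## 1 Introduction

Variational inference (VI) in Bayesian neural networks usually treats the weights, or at least the layers, as independent. Farquhar, Smith and Gal (2020) argued that depth can substitute for the missing correlations. They showed that simple weight distributions induce rich predictive distributions in deep networks. They also pointed out that this does not show that VI finds such distributions. Foong et al. (2020) raised the same question, and their experiments suggested the opposite answer.

Write $p$ for the prior, $\pi$ for the posterior, and

$$\mathrm{ELBO}(q)=\mathbb E_q\log p(\mathcal D\mid\theta)-\mathrm{KL}(q\|p).$$

We separate the case for deep mean-field inference into three hypotheses.

> **Selection Hypothesis.** In a sufficiently large network, the factorized ELBO maximizer makes approximately the predictions of the exact posterior.
>
> **Harmless Gap Hypothesis.** The maximizer can be far from the posterior in weight space while remaining accurate in function space at every noise level.
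>
> **Depth Hypothesis.** Adding layers makes the task of mean-field VI easier.

All three are false as general statements. In §3 we show that a factorized posterior pays for the labels twice, once in the first layer and once in the last, whatever lies between them. In §4 we show that the weight-space gap is an integral of function-space errors, and deduce that accurate inference forces one factor to determine the output. In §5 we determine the order of the sample size at which certain deep mean-field networks begin to use their inputs. It grows linearly with depth.

The results hold at finite width and apply to global optima, so better optimization cannot remove these errors. Throughout, logarithms are natural, parameter spaces are standard Borel, and maps are measurable.

## 2 Related Work

| Result | Networks | Family | Size |
|---|---|---|---|
| Foong et al. (2020) | ReLU | Mean-field Gaussian, dropout | One hidden layer |
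| Coker et al. (2022) | Fully connected, odd activation | Mean-field Gaussian | $n\gg N^{L+1}$ |
| Theorem 1 | Arbitrary between first and last layers | Any layerwise factors | Any |
| Theorem 2 | Arbitrary | Any factors | Any |
| Proposition 1 | Fully connected, tanh | Layerwise Gaussian | $nL\gtrsim N$ |

*Table 1: Settings of negative results for factorized VI, with width $n$, depth $L$ and sample size $N$.*

The closest result is that of Coker et al. (2022), who prove that the mean-field optimum reverts to the prior as width grows. Their bound weakens with depth, and their conclusion can fail for non-odd activations. Zhang and Randrianarisoa (2026) analyse tempering in wide shallow linear networks. Odgers et al. (2026) study predictive variance errors in linear regression.

The idea that symmetries obstruct factorized inference appears in Ober and Aitchison (2021), Kurle et al. (2022) and Gelberg et al. (2024). Ober and Aitchison also observed empirically that layerwise ELBOs deteriorate with depth. We prove predictive error bounds that are uniform over architectures.

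Our tools include the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009), thermodynamic integration (Gelman and Meng, 1998) and the envelope theorem (Milgrom and Segal, 2002). The exact fact behind Theorem 2(a) is classical: two independent causes of a binary outcome must be dependent given one of its values (see Shahar and Shahar, 2017). Our stable version is in the spirit of Friedgut, Kalai and Naor (2002). Its device of splitting the variables into two groups is used by Jendrej et al. (2015).

## 3 Failure of the Selection Hypothesis at Every Depth and Width

**Defining the Networks:** Let $\theta=(W,\omega,V)$, with the three parts independent under the prior. The network outputs a probability vector over $k$ classes,

$$s_\theta(x)=S(Wx,\omega,V).$$

We make two assumptions.

1. The first layer $W\in\mathbb R^{n\times d}$ has i.i.d. centred Gaussian entries.
2. The class parameters $V=(v_1,\dots,v_k)$ are exchangeable, and permuting them permutes the coordinates of $S$ in the same way.

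Otherwise $S$ is arbitrary, as are the remaining parameters $\omega$ and their prior. Biases, residual connections, normalization and attention are all allowed. For $0<\varepsilon\le1$, the likelihood is

$$p(y\mid x,\theta)=(1-\varepsilon)s_\theta(x)_y+\varepsilon/k.$$

Call the network *hard* if its outputs are almost surely one-hot, as with an argmax. This gives the robust-max likelihood (Hernández-Lobato et al., 2011).

**Defining the Data:** Let $x_1,\dots,x_N$ be unit vectors, with $N\ge2$, and let $\kappa$ be the largest eigenvalue of their Gram matrix. Thus $\kappa=1$ for orthonormal inputs such as one-hot tokens, and $\kappa\approx(1+\sqrt{N/d})^2$ for random directions. For labels $y_1,\dots,y_N$, let $R$ be $N$ minus the number of distinct labels. The expected number of labels fitted by $q$ is

$$M(q)=\sum_{j=1}^N\mathbb E_q\,s_\theta(x_j)_{y_j}.$$

**Measuring Dependence Between Layers:** Say that $q$ *has a cut* if the parameters split into two groups, one containing $W$ and the other containing $V$, that are independent under $q$. Mean-field, Kronecker-factored and layerwise full-covariance distributions all have a cut. For general $q$ we use the conditional mutual information

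$$J(q)=I_q(W;V\mid\omega).$$

It vanishes when $q$ has a cut, and when three or more layers form a Markov chain. For a mixture of $T$ such distributions it is at most $\log T$. We prove in Appendix A.1:

**Theorem 1.** *Let $\lambda=\log(ek/\varepsilon)$. For any labels, let $q$ satisfy $\mathrm{ELBO}(q)\ge\mathrm{ELBO}(p)$.*

*(a) If the network is hard and $q$ has a cut, then*

$$M(q)\le(55\kappa\lambda^2/\varepsilon)^{\kappa}+2\lambda R.$$

*(b) If the network is hard, then*

$$M(q)\le e\,(N/\varepsilon)^{\kappa/(\kappa+1)}+J(q)+\lambda R.$$

*(c) For every network in the class, including softmax networks,*

$$M(q)\le R+\frac{N+\kappa N\log(e/\varepsilon)+\kappa J(q)+\kappa\lambda R}{\log N}.$$

*(d) In contrast, if the labels are drawn from the model, then*

$$\mathbb E\,M(\pi)\ge(1-\varepsilon)\sum_{j=1}^N\mathbb E_p\|s_\theta(x_j)\|_2^2.$$

*For a hard network, the right side is $(1-\varepsilon)N$.*

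The hypothesis on $q$ holds for the maximizer over any family containing the prior. Depth and width appear in none of the bounds.

Intuitively, fitting a label earns about $\log(k/\varepsilon)$ nats. The readout must spend about $\log k$ nats to identify the class. To distinguish $m$ inputs, the first layer must spend about $\kappa^{-1}\log m$ nats on each. A correlated posterior pays only for the relative alignment of the two layers. A factorized posterior pays both costs, which exceed the reward unless $m$ is small.

**When Are Repeated Labels Rare?** For the usual readout, it suffices that the prior does not collapse the features and that there are enough classes.

**Corollary 1.** *Consider a hard network whose logits are $v_c^\top h(x)$, with i.i.d. isotropic centred Gaussian $v_c$ and nonzero features $h(x)$ determined by $(Wx,\omega)$. Let $r_{ij}$ be the absolute cosine between $h(x_i)$ and $h(x_j)$ under the prior. Draw the labels from the model. Let $q^*$ maximize the ELBO over a family that contains $p$ and whose members all have a cut. Then $\mathbb E M(\pi)\ge(1-\varepsilon)N$, whereas:*

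*(i) If $\Pr(r_{ij}>r)\le N^{-2}$ for some $r<1$ and all $i\ne j$, and $k=\lceil N^{2(1+r)/(1-r)}\rceil$, then*

$$\mathbb E M(q^*)\le C(\varepsilon,\kappa,r)(\log N)^{2\kappa}.$$

*(ii) If only $r_{ij}<1$ almost surely for $i\ne j$, then for all sufficiently large $k$,*

$$\mathbb E M(q^*)\le e\,(N/\varepsilon)^{\kappa/(\kappa+1)}+1.$$

The separation is visible at moderate sizes. Take a hard network, $1000$ orthonormal inputs, $k=10^5$ and $\varepsilon=0.1$. Suppose the labels are pairwise independent under the prior predictive. On average, the exact posterior fits at least $900$ labels. By (b), the factorized optimum fits at most $346$.

**Remark 1.** Theorem 1 determines how much dependence is needed. Fix $\varepsilon$ and $\kappa$ and take distinct labels. By (c), fitting a constant fraction of them with $\mathrm{ELBO}(q)\ge\mathrm{ELBO}(p)$ requires $J(q)=\Omega(N\log N)$. A mixture therefore needs $\exp(\Omega(N\log N))$ factorized components. For $k$ polynomial in $N$ the order of $J$ is sharp, since $J(\pi)\le\mathrm{KL}(\pi\|p)\le N\log(k/\varepsilon)$.

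**Remark 2.** The proof of (c) also applies to the plain softmax likelihood, for every $q$ with $\mathrm{ELBO}(q)\ge N\log(\varepsilon/k)$. This condition says that the ELBO is within $N\log(1/\varepsilon)$ nats of the log-likelihood of uniform guessing.

## 4 Failure of the Harmless Gap Hypothesis in Arbitrary Models

Theorem 1 uses many classes and a dense first layer. We now drop both, and treat binary classification and regression.

Let $\theta_1,\dots,\theta_P$ be blocks of parameters, independent under the prior. A block may be one weight or a whole layer. Let $\mathcal Q$ be any family of product distributions over these blocks that contains $p$. We assume ELBO maximizers exist and choose any one for each dataset.

**Weight-Space Error Is Accumulated Predictive Error:** Fix an input and observe one label $y$. Up to constants, the two log-likelihoods are as follows.

- *Classification:* $\ell_t=\log(1+tyh)$, with $y=\pm1$ and $0\le t\le\frac12$. Here $(1+h(\theta))/2$ is the network's probability for class $+1$, and $1-t$ is the label noise.
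- *Regression:* $\ell_t=-t(f-y)^2/2$, with output $f\in L^2(p)$ and noise variance $1/t$.

Let $q_t$ be the maximizer and $\pi_t$ the posterior. We show in Appendix A.2:

**Lemma 1.** *In both cases,*

$$\mathrm{KL}(q_T\|\pi_T)=\int_0^T\big(\mathbb E_{\pi_t}\partial_t\ell_t-\mathbb E_{q_t}\partial_t\ell_t\big)\,dt.$$

The integrand depends only on the law of the output. Accuracy in function space along the path therefore forces accuracy in weight space. This is a property of the ELBO optimum, and need not hold for other members of $\mathcal Q$.

**Which Models Admit Accurate Factorized Inference?** Write $\mathcal W_1$ for the Wasserstein distance.

**Theorem 2.** *Let the output be any measurable function of the parameters.*

*(a) In classification, let $\mathrm{err}$ be the supremum, over $y=\pm1$ and $0\le t\le\frac12$, of the $\mathcal W_1$ distance between the laws of $h$ under $q_t$ and $\pi_t$. Put*

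$$\Delta=\mathbb E_p|h-\mathbb E_ph|,\qquad \eta=\min_i\inf_g\mathbb E_p|h-g(\theta_i)|.$$

*Then $\mathrm{err}\ge(\Delta\eta)^2/8000\ge\eta^4/8000$.*

*(b) In regression, choose units so that $\mathbb E_pf=0$ and $\mathbb E_pf^2=1$. Let $\mathrm{err}$ be the supremum of $|\mathbb E_{q_t}f^j-\mathbb E_{\pi_t}f^j|$ over $j=1,2$, $0<t\le1$ and $|y|\le t^{-1/2}$. If $\mathrm{err}\le a^9$ with $0<a\le\frac12$, then there are a block $i$ and a function $g$ such that*

$$\Pr\nolimits_p\big(|f-g(\theta_i)|>20a\big)\le10a.$$

Conversely, if one block determines the output, the posterior is a product and the unrestricted product family is exact.

**Remark 3.** Ordinary networks are far from this case. Suppose each block lies within a layer and the prior is sign-symmetric. Suppose also that the input enters through a linear layer, possibly convolutional, and that negating the last layer negates the output.

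If block $i$ is in the last layer, then $(h(x),\theta_i)$ and $(h(-x),\theta_i)$ have the same law. Otherwise $(h(x),\theta_i)$ and $(-h(x),\theta_i)$ do. Since $h(x)$ and $h(-x)$ are identically distributed, the triangle inequality gives in both cases

$$\eta\ge\tfrac12\mathbb E_p|h(x)-h(-x)|.$$

In regression, the same symmetries turn the conclusion of (b) into $\Pr_p(|f(x)-f(-x)|>40a)\le40a$. The error thus has a floor that depends only on the prior over functions.

## 5 Failure of the Depth Hypothesis in Fully Connected Networks

**Defining the Radial Gain:** For $|x|\le1$ and $\sigma_w,\sigma_b>0$, consider the network with $L$ hidden layers of width $n$:

$$u_0=(\sigma_wx,\sigma_b),\qquad u_l=\big(\sigma_w\phi(W_lu_{l-1})/\sqrt n,\ \sigma_b\big),\qquad f(x)=W_{L+1}u_L.$$

The entries of the $W_l$ are i.i.d. standard Gaussian under the prior, with the last columns acting as biases. Assume that $\phi$ is 1-Lipschitz and that $z\phi'(z)$ agrees almost everywhere with a 1-Lipschitz function. This covers tanh, ReLU and Leaky ReLU. With $\xi\sim\mathcal N(0,1)$, put

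$$\chi^2=\sigma_w^2\sup_{r\ge\sigma_b}\mathbb E\big[\xi^2\phi'(r\xi)^2\big].$$

We prove in Appendix A.3:

**Theorem 3.** *Let the layers be independent Gaussians under $q$, with arbitrary covariance within each layer, and let $K=\mathrm{KL}(q\|p)$. For all $|x|,|x'|\le1$,*

$$\mathcal W_1\big(\mathrm{law}_qf(x),\mathrm{law}_qf(x')\big)\le2\sigma_w(1+5\sqrt K)\Big(\chi+5\sigma_w\sqrt{K/(nL)}\Big)^L.$$

For $\chi<1$, a deep network therefore makes nearly the same prediction at every input unless $K$ is of order $nL$.

**A Sharp Threshold:** This collapse occurs even when the prior keeps inputs well separated. Take $\phi=\tanh$ and $\sigma_w<2\sigma_b$. Since $|z|\operatorname{sech}^2z\le\frac12$, we have $\chi\le\sigma_w/(2\sigma_b)<1$. Let $r_*>0$ solve $r_*^2=\sigma_b^2+\sigma_w^2\mathbb E\tanh^2(r_*\xi)$. Assume that the prior is in the chaotic phase of Poole et al. (2016):

$$\sigma_w^2\,\mathbb E\operatorname{sech}^4(r_*\xi)>1.$$

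For example, $\sigma_w=\sigma_b=3$ meets both conditions.

Choose $x$ with $\sigma_w^2|x|^2+\sigma_b^2=r_*^2$. Observe $N/2$ copies each of $(x,+1)$ and $(-x,-1)$ under the logistic likelihood. Let $\mathrm{Acc}(q)$ be the average predictive probability of the correct label.

**Proposition 1.** *Let $q^*$ maximize the ELBO over a family of layerwise Gaussians that contains the mean-field Gaussians. There are $c,C>0$, depending only on $\sigma_w$ and $\sigma_b$, such that for $n\ge C$ and $C\log n\le L\le e^{cn}$:*

1. *$\mathrm{Acc}(\pi)\ge0.9$ if $N\ge C$;*
2. *$\mathrm{Acc}(q^*)\le0.51$ if $N\le c\,nL$;*
3. *$\mathrm{Acc}(q^*)\ge0.9$ if $N\ge C\,nL$.*

## 6 Discussion

The expressiveness of deep mean-field networks does not carry over to their ELBO optima. Richer covariance within layers does not repair this, because the obstruction is independence between layers. Our results support families that couple layers directly, such as that of Ober and Aitchison (2021).

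The results have limits. Theorem 1 gives large errors when most labels occur once. Theorem 2 is general, but its constants are small and it guarantees an error only at some noise level. Theorem 3 does not cover residual networks. None of them says that factorized VI fails on every dataset, or applies directly to objectives that down-weight the KL term.

## Broader Impact

A large network does not guarantee that variational uncertainty is close to Bayesian uncertainty. Applications with many rare classes especially need direct checks of their predictions.

## A Proofs

### A.1 Proof That Factorized Posteriors Pay Twice

We use two known inequalities. The first is the Gibbs variational inequality,

$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g.\tag{1}$$

For the second, let $\gamma$ be a standard Gaussian measure. Let $P_i$ be orthogonal projections with $\sum_ic_iP_i=I$ and $c_i\ge0$. Then for every probability measure $\mu$, writing $P_i\mu$ for the image measure,

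$$\sum_ic_i\,\mathrm{KL}(P_i\mu\|P_i\gamma)\le\mathrm{KL}(\mu\|\gamma).\tag{2}$$

See Carlen and Cordero-Erausquin (2009), or Lehec (2013, Theorem 16 with Lemma 10).

Rescale $W$ to have standard Gaussian entries. Reorder the data so that $y_1,\dots,y_D$ are distinct, where $D=N-R$. Sums over $j$ run to $D$ unless stated otherwise. Put

$$s_j=s_\theta(x_j)_{y_j},\qquad a_j=\mathbb E_qs_j,\qquad m=\sum_ja_j,$$

so that $M(q)\le m+R$.

**Step 1: The budget.** Each likelihood factor lies between $\varepsilon/k$ and $\min\{1,s_j+\varepsilon/k\}$. Hence $\mathrm{ELBO}(q)\ge\mathrm{ELBO}(p)\ge N\log(\varepsilon/k)$, which gives

$$\mathrm{KL}(q\|p)\le\sum_j\mathbb E_q\log(1+ks_j/\varepsilon)+(\lambda-1)R.\tag{3}$$

Define

$$K_W=\mathbb E_q\mathrm{KL}\big(q(W\mid\omega,V)\|p_W\big),\qquad K_V=\mathbb E_q\mathrm{KL}\big(q(V\mid\omega,W)\|p_V\big).$$

Let $H=\mathbb E_q\mathrm{KL}(q(V\mid\omega)\|p_V)$. By the chain rule, $\mathrm{KL}(q\|p)=\mathrm{KL}(q_\omega\|p_\omega)+H+K_W$ and $K_V=H+J(q)$. Therefore

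$$K_W+K_V\le\mathrm{KL}(q\|p)+J(q).\tag{4}$$

**Step 2: The cost of the first layer.** Let $\gamma_n$ be the standard Gaussian on $\mathbb R^n$, and put

$$\widetilde K_j=\mathrm{KL}\big(q(Wx_j\mid\omega,V)\|\gamma_n\big),\qquad K_j=\mathbb E_q\widetilde K_j.$$

The matrix $I-\kappa^{-1}\sum_jx_jx_j^\top$ is positive semidefinite. Its spectral decomposition completes the projections $W\mapsto Wx_jx_j^\top$, each with weight $1/\kappa$, to a decomposition of the identity. Apply (2) conditionally on $(\omega,V)$ and drop the extra nonnegative terms. This gives

$$\sum_jK_j\le\kappa K_W.\tag{5}$$

Let $U_j=\mathbb E_{z\sim\gamma_n}S(z,\omega,V)_{y_j}$. The labels are distinct, so $\sum_jU_j\le1$. Since $e^{ts}\le1+(e^t-1)s$ for $s\in[0,1]$, inequality (1) gives, for $t\ge0$,

$$t\,\mathbb E_q[s_j\mid\omega,V]\le\widetilde K_j+(e^t-1)U_j.\tag{6}$$

Summing and averaging yields

$$tm\le\kappa K_W+e^t-1,\qquad\text{and hence}\qquad m\log(m/e)\le\kappa K_W.\tag{7}$$

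The second inequality is trivial for $m\le1$, and follows from $t=\log m$ otherwise.

**Step 3: The cost of the readout.**

**Lemma 2.** *Let $g_j(\theta)\in[0,\infty)^k$ be vectors whose coordinates are permuted along with the $v_c$. Suppose $\sum_cg_{j,c}\le b_j$ for constants $b_j$. Then*

$$\sum_j\mathbb E_q\log(1+kg_{j,y_j})\le K_V+\sum_jb_j.$$

*Proof.* Fix $(W,\omega)$ and a set $T\subseteq\{1,\dots,D\}$ of size $r$. By exchangeability, $\mathbb E_{p_V}\prod_{j\in T}g_{j,c_j}$ is the same for all $r!\binom kr$ injective choices of $(c_j)$. Its sum over all choices is at most $\prod_{j\in T}b_j$.

Write $e_r$ for the elementary symmetric polynomial. Maclaurin's inequality, with $b$ padded by zeros to length $k$, states that $e_r(b)\le\binom kr(\sum_jb_j/k)^r$. Expanding the product therefore gives

$$\mathbb E_{p_V}\prod_j(1+kg_{j,y_j})\le\sum_{r=0}^D\frac{k^re_r(b)}{r!\binom kr}\le\exp\Big(\sum_jb_j\Big).$$

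Apply (1) conditionally on $(W,\omega)$ and average. ∎

**Proof of Theorem 1(c).** Take $g_j=s_\theta(x_j)$ in Lemma 2. Since $(1+ks/\varepsilon)/(1+ks)\le1/\varepsilon$, inequalities (3) and (4) give

$$K_W\le N\log(e/\varepsilon)+J(q)+\lambda R.$$

Now use (7) with $t=\log N$. ∎

**Proof of Theorem 1(b).** Here $s_j\in\{0,1\}$. Take $g_j=a_js_\theta(x_j)$ in Lemma 2. Since $(1+k/\varepsilon)/(1+ka_j)\le1/(\varepsilon a_j)$, inequalities (3) and (4) give

$$K_W\le m\log(e/\varepsilon)+\sum_ja_j\log(1/a_j)+J(q)+(\lambda-1)R.\tag{8}$$

By Jensen's inequality, the sum is at most $m\log(N/m)$. Put $m_0=e(N/\varepsilon)^{\kappa/(\kappa+1)}$. Combining (7) and (8),

$$(1+1/\kappa)\,m\log(m/m_0)\le J(q)+(\lambda-1)R.$$

If $m\ge m_0$, the left side is at least $m-m_0$. The claim follows from $M(q)\le m+R$. ∎

**Proof of Theorem 1(a).** The cut lets us improve the bound on the sum in (8). Let $A\ni W$ and $B\ni V$ be the independent groups, and put $\bar s_j(B)=\mathbb E_{q_A}s_\theta(x_j)$. This is a probability vector whose coordinates are permuted along with the $v_c$.

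Because of the cut, $\widetilde K_j$ depends only on the part of $\omega$ in $A$, so it is independent of $B$. Averaging (6) over that part, with $t=1$, gives

$$\bar s_j(B)_{y_j}\le K_j+2\,\mathbb E_q[U_j\mid B].\tag{9}$$

Define $\alpha_j=(a_j-2\mathbb E_qU_j-2/k)_+$ and $T=\{j:\alpha_j>0\}$. By (9), $K_j>0$ for $j\in T$. Apply Lemma 2 with $g_j=0$ outside $T$ and, for $j\in T$,

$$g_{j,c}=\frac{e-1}{k}\min\Big\{1,\frac{\bar s_j(B)_c}{K_j}\Big\},\qquad b_j=\frac2{kK_j}.$$

We have $\log(1+(e-1)z)\ge z$ on $[0,1]$. By (9), the minimum at $c=y_j$ is at least $(\bar s_j(B)_{y_j}-2\mathbb E_q[U_j\mid B])/K_j$. Thus

$$\sum_{j\in T}\alpha_j/K_j\le K_V.$$

Since the network is hard and $J(q)=0$, (3) and (4) give $K_W+K_V\le\lambda(m+R)$. By Cauchy–Schwarz and (5),

$$\sum_j\sqrt{\alpha_j}\le\sqrt{\kappa K_WK_V}\le\tfrac12\tau(m+R),\qquad\text{where }\tau=\sqrt\kappa\,\lambda\ge1.$$

Put $r_j=a_j-\alpha_j$, so that $r_j\ge0$ and $\sum_jr_j\le4$. The inequality $\log z\le z$ gives

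$$\alpha\log(1/\alpha)\le2\alpha\log\tau+2\sqrt\alpha/\tau,\qquad r\log(1/r)\le r\log k+1/k.$$

The function $z\log(1/z)$ is subadditive, so

$$\sum_ja_j\log(1/a_j)\le m\log(\kappa\lambda^2)+m+R+4\lambda.$$

Inserting this into (8) and using (7),

$$\kappa^{-1}m\log(m/e)\le m\log(e^2\kappa\lambda^2/\varepsilon)+\lambda(R+4).$$

Either $m\le\lambda(R+4)$, or $m\le e(e^3\kappa\lambda^2/\varepsilon)^\kappa\le(55\kappa\lambda^2/\varepsilon)^\kappa$. In both cases $m+R$ satisfies the stated bound. ∎

**Proof of Theorem 1(d).** Draw $\theta\sim p$, then the labels $y$, then $\theta'\sim\pi$. By Bayes' rule, $(\theta',y)$ and $(\theta,y)$ have the same law. For every $j\le N$, therefore,

$$\mathbb E\,s_{\theta'}(x_j)_{y_j}=(1-\varepsilon)\mathbb E_p\|s_\theta(x_j)\|_2^2+\varepsilon/k.$$

Summing over $j\le N$ proves the claim. ∎

**Proof of Corollary 1.** Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E F(X)G(X')\le\|F\|_{1+r}\|G\|_{1+r}$ for jointly Gaussian standard vectors with cross-covariance $\pm rI$.

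Given the features, the normalized logit vectors at $x_i$ and $x_j$ form such a pair with $r=r_{ij}$. The likelihood of each class lies in $[0,1]$ and has mean $1/k$, so its $L^{1+r}$ norm is at most $k^{-1/(1+r)}$. Summing over classes,

$$\mathbb ER\le\sum_{i<j\le N}\Pr(y_i=y_j)\le\sum_{i<j\le N}\mathbb E\,k^{-(1-r_{ij})/(1+r_{ij})}.$$

In case (i) this is at most $1$, and Theorem 1(a) applies. In case (ii) it tends to zero as $k\to\infty$, by dominated convergence. Use Theorem 1(b) when $R=0$, and $M\le N$ otherwise. ∎

### A.2 Proof That Accuracy Forces a Single Block to Determine the Output

**Proof of Lemma 1.** Let $F(t)=\sup_{q\in\mathcal Q}\{\mathbb E_q\ell_t-\mathrm{KL}(q\|p)\}$, so that $F(0)=0$. In classification, $F$ is Lipschitz. In regression, it is convex with $\mathbb E_p\ell_t\le F(t)\le0$, and so is continuous at zero. In both cases it is absolutely continuous on $[0,T]$.

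The function $s\mapsto\mathbb E_{q_t}\ell_s-\mathrm{KL}(q_t\|p)$ lies below $F$ and touches it at $t$. Hence $F'(t)=\mathbb E_{q_t}\partial_t\ell_t$ almost everywhere. The same argument applies to the family of all distributions, whose maximizer is $\pi_t$. The two suprema at $T$ differ by $\mathrm{KL}(q_T\|\pi_T)$. ∎

**Proof of Theorem 2(a).** As a function of $h$, the score $\partial_t\ell_t$ is $(1-t)^{-2}$-Lipschitz, and $\int_0^{1/2}(1-t)^{-2}dt=1$. Write $q_\pm$ and $\pi_\pm$ for the distributions at $t=\frac12$ and $y=\pm1$. Let $\|\cdot\|$ be the total mass norm on signed measures. Lemma 1 and Pinsker's inequality give

$$\|q_\pm-\pi_\pm\|\le\delta:=\sqrt{2\,\mathrm{err}}.$$

Let $w_\pm$ be the prior probabilities of the two labels, and let $w=w_+w_-\le\frac14$. Then

$$w_+\pi_++w_-\pi_-=p,\qquad4w(\pi_+-\pi_-)=(h-\mathbb E_ph)\,p.\tag{10}$$

Use superscripts for marginals, and put $\tau(A)=4w\|q_+^A-q_-^A\|\le2$ for a set $A$ of blocks. This function is monotone. It is also subadditive, because $q_\pm$ are products. By (10), its value $T$ on the set of all blocks is at least $\Delta-2\delta$.

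The mixture $\mu=w_+q_++w_-q_-$ is within $\delta$ of the product measure $p$. For $B=A^c$, it follows that $\|\mu-\mu^A\otimes\mu^B\|\le3\delta$. Direct expansion gives

$$\mu-\mu^A\otimes\mu^B=w\,(q_+^A-q_-^A)\otimes(q_+^B-q_-^B).$$

Consequently $\tau(A)\tau(A^c)\le12\delta$ for every $A$.

Write $-i$ for all blocks except $i$. We claim that $T\tau(-i)\le54\delta$ for some $i$. This is immediate if some $\tau(\{i\})\ge T/3$. Otherwise, adding blocks one at a time produces a set $A$ with $T/3\le\tau(A)\le2T/3$. Since $\tau(A^c)\ge T-\tau(A)$, we get $2T^2/9\le12\delta$, and every $i$ works.

For this $i$, comparison with $\mu^{-i}$ gives

$$\|\pi_\pm-q_\pm^i\otimes p^{-i}\|\le w_\mp\|q_+^{-i}-q_-^{-i}\|+2\delta.$$

The density of $(q_+^i-q_-^i)\otimes p^{-i}$ with respect to $p$ depends only on $\theta_i$. So (10) implies $\eta\le\tau(-i)+4\delta$. As $\Delta\le1$,

$$\Delta\eta\le(T+2\delta)\tau(-i)+4\delta\le62\delta.$$

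Squaring proves the first inequality. The second follows from $\eta\le\Delta$. ∎

**Proof of Theorem 2(b).** Take $y=\pm1/a$ and $T=a^2$. By Lemma 1,

$$\mathrm{KL}(q_\pm\|\pi_\pm)\le\tfrac12a^2(1+2/a)a^9\le\tfrac32a^{10}.$$

Put $u=af$, $\psi_\pm=e^{-(u\mp1)^2/4}$ and $\zeta_\pm=\|\psi_\pm\|_{L^2(p)}\sqrt{dq_\pm/dp}$. Each $\zeta_\pm$ is a product of functions of single blocks. Since $\int(\sqrt{dq}-\sqrt{d\pi})^2\le\mathrm{KL}(q\|\pi)$, we have $\mathbb E_p(\psi_\pm-\zeta_\pm)^2\le\frac32a^{10}$. By Chebyshev's inequality, the event

$$G=\{|u|\le1,\ |\psi_+-\zeta_+|\le a^4,\ |\psi_--\zeta_-|\le a^4\}$$

has prior probability at least $1-4a^2$.

On $G$, both $\psi_\pm$ and $\zeta_\pm$ are at least $\frac14$. Hence $\Lambda_\pm=-4\log\zeta_\pm$ is within $16a^4$ of $(u\mp1)^2$ there. Each $\Lambda_\pm$ is a sum of functions of single blocks. Setting a summand to zero wherever its factor vanishes makes it finite everywhere without changing it on $G$. The additive functions

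$$\alpha=\tfrac14(\Lambda_--\Lambda_+)=\sum_i\alpha_i(\theta_i),\qquad\beta=\tfrac12(\Lambda_++\Lambda_-)-1$$

then satisfy $|\alpha-u|\le8a^4$ and $|\beta-u^2|\le16a^4$ on $G$. Thus $|\alpha^2-\beta|\le40a^4$ on $G$.

Let $\theta,\theta'$ be independent prior draws, and put $Z_A=\sum_{i\in A}(\alpha_i(\theta_i)-\alpha_i(\theta_i'))$. Form four points by choosing $\theta$ or $\theta'$ on $A$, and separately on $A^c$. All four lie in $G$ with probability at least $1-16a^2$. The alternating sum of $\alpha^2-\beta$ over them equals $2Z_AZ_{A^c}$, so on that event $|Z_AZ_{A^c}|\le80a^4$. By independence,

$$\Pr(|Z_A|>9a^2)\,\Pr(|Z_{A^c}|>9a^2)\le16a^2.$$

Let $i$ be the first index with $\Pr(|Z_{\le i}|>9a^2)>4a$, or $i=P$ if there is none. Each of $|Z_{<i}|$ and $|Z_{>i}|$ then exceeds $9a^2$ with probability at most $4a$. By Fubini's theorem, we can fix $\theta'$ so that $\Pr(|Z_{-i}|>18a^2)\le8a$.

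Set $g(\theta_i)=\alpha(\theta_i,\theta'_{-i})/a$. Then $|f-g(\theta_i)|\le18a+8a^3\le20a$, except with probability at most $8a+4a^2\le10a$. ∎

### A.3 Proof of the Width × Depth Threshold

The predictive laws at two inputs can be compared using different weights for each input. We rotate the weights so that the prior part of the noise cancels.

**Lemma 3.** *Let $W$ be a Gaussian matrix with $n$ rows and KL divergence $K$ from the standard Gaussian. For $|u|,|u'|\ge\sigma_b$, there is a coupling of $W$ with a copy $W'$ such that*

$$\|\phi(Wu)-\phi(W'u')\|_{L^2}\le\big(\sqrt n\,\chi/\sigma_w+5\sqrt K\big)|u-u'|.$$

*Proof.* Write $W=\bar W+G+\Gamma(G)$, where $G$ is standard Gaussian and $I+\Gamma$ is the square root of the covariance operator. The Gaussian KL formula and the inequality $t^2-1-2\log t\ge(t-1)^2$ give

$$\|\bar W\|_F^2+\|\Gamma\|_{HS}^2\le2K.$$

Write $u=rv$ and $u'=r'v'$, with $v,v'$ unit vectors, and assume $r\ge r'$. Choose a planar rotation $O$ with $Ov'=v$ and $\|O-I\|=|v-v'|$. Put $G'=GO$ and $W'=\bar W+G'+\Gamma(G')$. Since $G'v'=Gv$,

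$$Wv-W'v'=\bar W(v-v')+\Gamma(G)(v-v')+\Gamma(G-G')v'.$$

The $L^2$ norm of this vector is at most $(\|\bar W\|_F+2\|\Gamma\|_{HS})|v-v'|\le\sqrt{10K}\,|v-v'|$. As $r'|v-v'|\le|u-u'|$, we get

$$\|\phi(r'Wv)-\phi(W'u')\|_{L^2}\le\sqrt{10K}\,|u-u'|.$$

Let $\psi$ be the Lipschitz version of $z\phi'(z)$. Then

$$\phi(rWv)-\phi(r'Wv)=\int_{r'}^r\frac{\psi(\rho Wv)}{\rho}\,d\rho.$$

The integrand has $L^2$ norm at most

$$\|\psi(\rho Gv)/\rho\|_{L^2}+\|Wv-Gv\|_{L^2}\le\sqrt n\,\chi/\sigma_w+\sqrt{2K}.$$

Finally, $r-r'\le|u-u'|$ and $\sqrt2+\sqrt{10}<5$. ∎

**Proof of Theorem 3.** Let $K_l$ be the KL divergence of layer $l$, so that $\sum_lK_l=K$. The layers are independent, so $(u_l)$ is a Markov chain. By Lemma 3, step $l$ multiplies $\mathcal W_1$ distances by at most $\chi+5\sigma_w\sqrt{K_l/n}$. The same lemma, with one row and the identity activation, bounds the readout factor by $1+5\sqrt K$. The initial distance is at most $2\sigma_w$. Apply the arithmetic–geometric mean inequality, together with $\sum_{l\le L}\sqrt{K_l}\le\sqrt{LK}$. ∎

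**Proof of Proposition 1.** Let $\mathcal L(q)$ be the expected logistic loss per observation. Then $\mathrm{Acc}(q)\ge1-\mathcal L(q)$. If $\hat q$ maximizes the ELBO over a family containing $q$, then

$$N\mathcal L(\hat q)+\mathrm{KL}(\hat q\|p)\le N\mathcal L(q)+\mathrm{KL}(q\|p).\tag{11}$$

This applies to $\pi$ with the family of all distributions. Note that always $\sigma_b^2\le|u_l|^2\le\sigma_w^2+\sigma_b^2$.

*Part 1.* Under the prior, the Gram matrices of $(u_l(x),u_l(-x))$ form a Markov chain. Each step averages $n$ bounded, conditionally i.i.d. terms. Their conditional mean is a continuous function $\Phi$ of the previous Gram matrix.

Under $\Phi$, each length $r$ becomes $(\sigma_b^2+\sigma_w^2\mathbb E\tanh^2(r\xi))^{1/2}$. This map is $\chi$-Lipschitz on $[\sigma_b,\infty)$, by the integral formula in Lemma 3, and it fixes $r_*$.

When both lengths equal $r_*$, a cosine $z$ becomes $F(z)$. By the Hermite expansion, $F$ is a power series with nonnegative coefficients. It satisfies $F(1)=1$ and $F'(1)=\sigma_w^2\mathbb E\operatorname{sech}^4(r_*\xi)>1$. We can therefore choose $z_1<1$, larger than the absolute value of the initial cosine, with $F(z_1)<z_1$. Then $|F(z)|\le F(z_1)$ for $|z|\le z_1$.

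Let $\mathcal K$ be the compact set of Gram matrices with both lengths within $\delta$ of $r_*$ and absolute cosine at most $z_1$. For small $\delta$, the map $\Phi$ sends $\mathcal K$ into its interior. The chain starts in $\mathcal K$. By Hoeffding's inequality, it leaves with probability at most $6e^{-c'n}$ per step, for some $c'>0$. For suitable $c$ and $C$, it stays for $L$ steps with probability at least $\frac12$.

Define $q$ by conditioning the hidden layers on this event and then drawing the readout from $\mathcal N(t(v_+-v_-),I)$, where $v_\pm=u_L(\pm x)/|u_L(\pm x)|$. Then $\mathrm{KL}(q\|p)\le\log2+2t^2$. Given the hidden layers, each margin $yf$ is Gaussian with bounded variance and mean at least $t\sigma_b(1-z_1)$. Thus $\mathcal L(q)\le0.01$ for a large constant $t$, and (11) proves Part 1.

*Part 2.* Taking $q=p$ in (11) gives $\mathrm{KL}(q^*\|p)\le N\big(\log2+\sqrt{\sigma_w^2+\sigma_b^2}\big)$. If $N\le c\,nL$ with $c$ small, Theorem 3 bounds the distance between the laws of $f(x)$ and $f(-x)$ by

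$$2\sigma_w(1+5\sqrt{nL})\Big(\frac{1+\chi}2\Big)^L.$$

This is at most $0.08$ when $L\ge C\log n$ and $C$ is large. The logistic function is $\frac14$-Lipschitz, so $\mathrm{Acc}(q^*)\le\frac12+0.08/8=0.51$.

*Part 3.* Let $q$ be mean-field with unit variances. Give each row of $W_1$ the mean $(tx/|x|^2,0)$, and each later row the mean $(t\mathbf 1/\sqrt n,0)$. For constant $t$, we have $\mathrm{KL}(q\|p)=O(nL)$.

At input $x$, let $\bar h_l$ be the average activation in layer $l$, and set $\bar h_0=1$. Given the earlier layers, the preactivations in layer $l$ are i.i.d. Gaussian with mean $t\sigma_w\bar h_{l-1}$ and bounded variance. Choose $t$ so that their expected activation is at least $\frac34$ whenever $\bar h_{l-1}\ge\frac12$. By Hoeffding's inequality, $\bar h_L\ge\frac12$ except with probability at most $Le^{-n/32}$.

Increasing $t$ if necessary, the conditional expected loss is at most $0.01$ when $\bar h_L\ge\frac12$, and is bounded by a constant otherwise. The input $-x$ is symmetric. Hence $\mathcal L(q)\le0.02$ for suitable $c$ and $C$, and (11) proves Part 3. ∎
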